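\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A\hspace{-3.1pt}}

\newcommand{\prox}{\mathrm{prox}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\tOm}{\widetilde{\boldsymbol{\Omega}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\barA}{\bar{\mathbf{A}}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
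\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\dec}{\mathrm{PGdec}}
\newcommand{\dual}{\mathrm{PGdual}}

\begin{document}

\title{Blockwise Proximal Monte Carlo Samplers: Short Proofs of the Drift Formula and of Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\tt PGdec} and {\tt PGdual} samplers of Fort, Pascal, Abry and Pustelnik target densities with nonsmooth composite penalties. Their analysis rests on two results. A theorem gives the {\tt PGdual} drift in closed form and identifies it with the {\tt PGdec} drift in the orthonormal case. A convergence result gives uniqueness of the invariant distribution and the strong law of large numbers, for every integrable function and every initial point. Both are proved here by short, self-contained arguments. The drift formula is checked by one matrix multiplication, and the two drifts agree because they minimize the same function. For the strong law, the probability that a partial sum is unbounded above is shown not to depend on the initial point, and Garsia's inequality forces it to vanish when the mean is negative. No small set, recurrence theorem, zero-one law or ergodic theorem is invoked, and the target need not be continuous.
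\end{abstract}

\section{Introduction}
\noindent {\bf Context.}
To obtain credibility intervals for the Covid19 reproduction number, Fort, Pascal, Abry and Pustelnik \cite{FPAP} had to sample a posterior distribution that couples a Poisson likelihood with $L^1$ penalties on linear images of the parameter. They introduced two Metropolis-Hastings algorithms, {\tt PGdec} and {\tt PGdual}, whose Gaussian proposals are centered at a Proximal-Gradient step, called the drift. The only statement they label as a theorem, \cite[Theorem~10]{FPAP}, computes the drift of {\tt PGdual} and relates the two algorithms. The statement that justifies their use is the ergodicity result \cite[Proposition~13]{FPAP}. Either may be regarded as the main result, so both are treated here.

\noindent {\bf Related works.}
In \cite{FPAP}, the drift theorem is obtained by block matrix algebra, together with a quoted rule for the proximity operator of a composition. The {\tt PGdual} drift is also described as a variable metric step in \cite[Remark~8]{FPAP} and \cite{AFPP}. Ergodicity is derived from the general theory of irreducible Markov chains \cite{MengersenTweedie,MeynTweedie,RobertsRosenthal}.

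The shortest alternatives to that theory that we know of rely on Birkhoff's ergodic theorem. Asmussen and Glynn \cite{AsmussenGlynn} use it to prove positive Harris recurrence. Forr\'e \cite[Theorem~C and Corollary~F]{Forre} combines it with a direct proof of convergence in total variation; his result already needs no continuity. For a kernel with an invariant probability, the strong law from every initial point is known to be equivalent to the constancy of bounded harmonic functions, see \cite[Section~3]{DDEO} and \cite[Chapter~17]{MeynTweedie}. Applying harmonic functions to Metropolis-Hastings kernels, to pass from almost every point to every point, goes back to Tierney \cite[Corollary~2]{Tierney}.

Two further ideas are borrowed. Inequality \eqref{eq:garsia} below is due to Garsia \cite{Garsia}. Reducing a strong law to a one-sided bound on partial sums is the strategy of \cite[Section~4.1]{KatokHasselblatt}, and of \cite{Curien,Fitzsimmons} for independent variables.

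\noindent {\bf Goals, contributions and outline.}
The contribution lies in the proofs, whose individual tools are classical. Section~\ref{sec:samplers} recalls the samplers. Section~\ref{sec:drift} proves the drift theorem without any composition rule. Section~\ref{sec:conv} proves ergodicity. The simplification there is to apply the harmonic function argument and Garsia's inequality to one and the same event, which yields all initial points at once and makes it unnecessary to show that the stationary chain is ergodic. Section~\ref{sec:compare} compares these proofs with the earlier ones.

\noindent {\bf Notations.}
Bold symbols stand for vectors and matrices, $[\bU;\bA]$ stacks $\bU$ above $\bA$, and $\Id$ is an identity matrix of the appropriate size. The letter $\pi$ denotes both a Lebesgue density and its distribution, and $\pi(h):=\int h(\bx)\pi(\bx)\,\rmd\bx$. For a proper, convex, lower semi-continuous function $\psi$, $\prox_\psi(\bx)$ is the unique minimizer of $\by\mapsto\psi(\by)+\frac12\|\by-\bx\|^2$; the map $\prox_\psi$ is $1$-Lipschitz \cite[Chapter~12]{BauschkeCombettes}. Beyond this fact, we use only the Markov property, Fubini's theorem and dominated convergence.

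\section{Blockwise Proximal-Gradient samplers}
\label{sec:samplers}

\subsection{Target distribution}
Let $\Dset\subseteq\RR^d$ be a Borel set and let $\pi\propto\exp(-f-g)\ind_\Dset$ be a Borel probability density. A point $\bth\in\RR^d$ is split into blocks $\bth_j\in\RR^{d_j}$, $1\le j\le J$. The setting of \cite{FPAP} is the following.

\begin{assumption}\label{A1}
On $\Dset$, both $f$ and $g$ take finite values. On the interior of $\Dset$, $f$ is of class $C^1$.
\end{assumption}

\begin{assumption}\label{A2}
The penalty has the form
\[
g(\bth)=\sum_{j=1}^J\sum_{i=1}^{I_j}g_{i,j}(\bA_{i,j}\bth_j),
\]
where $\bA_{i,j}$ is a $c_{i,j}\times d_j$ matrix and $g_{i,j}:\RR^{c_{i,j}}\to(-\infty,+\infty]$ is proper, convex and lower semi-continuous.
\end{assumption}

By A\ref{A1}, $0<\pi<\infty$ everywhere on $\Dset$, and each $g_{i,j}(\bA_{i,j}\cdot)$ is proper. In \cite{FPAP}, the proximity operators of $g_{i,j}$ and of $g_{i,j}(\bA_{i,j}\cdot)$ are also required to have closed forms. This matters for the implementation only and is not assumed here.

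We write $\nabla_jf$ for the gradient in the block $\bth_j$. If $\Dset$ contains boundary points, the samplers need a value of $\nabla_j f$ there; any finite Borel extension may be used.

\subsection{The {\tt PGdec} and {\tt PGdual} samplers}
Fix step sizes $\gamma_j>0$ and positive definite $d_j\times d_j$ matrices $\mathbf{C}_{i,j}$.

\noindent $\bullet$ {\bf The {\tt PGdec} drift.}
With $\bG_j(\bth):=\bth_j-\gamma_j\nabla_jf(\bth)$,
\begin{equation}\label{eq:dec}
\bmu^{\dec}_{i,j}(\bth):=\prox_{\gamma_jg_{i,j}(\bA_{i,j}\cdot)}\big(\bG_j(\bth)\big).
\end{equation}

\noindent $\bullet$ {\bf The {\tt PGdual} drift.}
Let $\barA_{i,j}$ be an invertible $d_j\times d_j$ matrix whose last $c_{i,j}$ rows form $\bA_{i,j}$. Let $\bar g_{i,j}$ be the function on $\RR^{d_j}$ that applies $g_{i,j}$ to the last $c_{i,j}$ coordinates. Then
\begin{multline}\label{eq:dual}
\bmu^{\dual}_{i,j}(\bth)\\
:=\barA_{i,j}^{-1}\prox_{\gamma_j\bar g_{i,j}}\big(\barA_{i,j}\bth_j-\gamma_j\barA_{i,j}^{-\top}\nabla_jf(\bth)\big).
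\end{multline}

\noindent $\bullet$ {\bf One iteration.}
Let $\bmu_{i,j}$ be either family of drifts; in both cases these are finite Borel maps on $\Dset$. Set $\Sset:=\prod_j\{1,\dots,I_j\}$. For $\iota=(i_1,\dots,i_J)\in\Sset$ and $\bx\in\Dset$, let $q_\iota(\bx,\cdot)$ be the density of a vector with independent blocks of laws $\mathcal N(\bmu_{i_j,j}(\bx),\mathbf{C}_{i_j,j})$. Given $\bth^n=\bx$, the sampler \cite[Algorithm~2]{FPAP} draws $\iota$ uniformly in $\Sset$, and then $\by$ from $q_\iota(\bx,\cdot)$. If $\by\in\Dset$, it sets $\bth^{n+1}=\by$ with probability
\begin{equation}\label{eq:alpha}
\alpha_\iota(\bx,\by):=\min\left\{1,\frac{\pi(\by)q_\iota(\by,\bx)}{\pi(\bx)q_\iota(\bx,\by)}\right\}.
\end{equation}
In all other cases, $\bth^{n+1}=\bx$.

\section{Closed form of the {\tt PGdual} drift}
\label{sec:drift}
Fix $(i,j)$, and abbreviate $\bA:=\bA_{i,j}$, $c:=c_{i,j}$, $\psi:=\gamma_jg_{i,j}$ and $\bar\psi:=\gamma_j\bar g_{i,j}$.

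\begin{theorem}[{\cite[Theorem~10]{FPAP}}]\label{thm:drift}
Assume A\ref{A1}, A\ref{A2} and $c<d_j$. Let $\bU\in\RR^{(d_j-c)\times d_j}$ satisfy $\bU\bA^\top=\mathbf 0$, and suppose that $\bA\bA^\top$ and $\bU\bU^\top$ are invertible. Define
\begin{gather*}
\bPi:=\bA^\top(\bA\bA^\top)^{-1}\bA,\\
\bOm:=\bU^\top(\bU\bU^\top)^{-2}\bU,\qquad
\tOm:=\bA^\top(\bA\bA^\top)^{-2}\bA .
\end{gather*}
Then $\barA:=[\bU;\bA]$ is invertible. For $\bth\in\Dset$ and $\bv:=\gamma_j\nabla_jf(\bth)$, the drift \eqref{eq:dual} built on $\barA$ is
\begin{multline}\label{eq:formula}
\bmu^{\dual}_{i,j}(\bth)=\bA^\top(\bA\bA^\top)^{-1}\prox_\psi\big(\bA(\bth_j-\tOm\bv)\big)\\
+(\Id-\bPi)(\bth_j-\bOm\bv).
\end{multline}
If moreover $\bU\bU^\top=\Id$ and $\bA\bA^\top=\Id$, then, with $\bG:=\bth_j-\bv$,
\begin{align}
\bmu^{\dual}_{i,j}(\bth)&=\bmu^{\dec}_{i,j}(\bth)\nonumber\\
&=\bA^\top\prox_\psi(\bA\bG)+(\Id-\bPi)\bG.\label{eq:equal}
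\end{align}
\end{theorem}

\begin{proof}
{\it $\bullet$ General case.} Since $\bU\bA^\top=\mathbf 0$ and $\bA\bPi=\bA$, we have, for all $\bp\in\RR^c$ and $\bw\in\RR^{d_j}$,
\begin{equation}\label{eq:key}
\barA\big(\bA^\top(\bA\bA^\top)^{-1}\bp+(\Id-\bPi)\bw\big)=[\bU\bw;\bp].
\end{equation}
The product $\barA\barA^\top=\mathrm{diag}(\bU\bU^\top,\bA\bA^\top)$ is invertible, hence so is the square matrix $\barA$, and $\barA^{-\top}=(\barA\barA^\top)^{-1}\barA=[\bU\bOm;\bA\tOm]$. The minimization defining $\prox_{\bar\psi}$ separates: it keeps the first $d_j-c$ coordinates and applies $\prox_\psi$ to the others. Thus \eqref{eq:dual} reads
\[
\barA\,\bmu^{\dual}_{i,j}(\bth)=
\begin{bmatrix}\bU(\bth_j-\bOm\bv)\\ \prox_\psi\big(\bA(\bth_j-\tOm\bv)\big)\end{bmatrix},
\]
and comparison with \eqref{eq:key} gives \eqref{eq:formula}.

{\it $\bullet$ Orthonormal case.} Now $\barA$ is orthogonal, so $\barA\,\bmu^{\dual}_{i,j}(\bth)=\prox_{\bar\psi}(\barA\bG)$. Hence $\bmu^{\dual}_{i,j}(\bth)$ minimizes, over $\by$,
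\[
\bar\psi(\barA\by)+\tfrac12\|\barA\by-\barA\bG\|^2=\psi(\bA\by)+\tfrac12\|\by-\bG\|^2,
\]
which is the definition \eqref{eq:dec} of $\bmu^{\dec}_{i,j}(\bth)$. The last expression in \eqref{eq:equal} follows from \eqref{eq:key}, because $\prox_{\bar\psi}(\barA\bG)=[\bU\bG;\prox_\psi(\bA\bG)]$.
\end{proof}

When $c=d_j$, the same proof applies with the block $\bU$ deleted; then $\bPi=\Id$ and the second term of \eqref{eq:formula} is absent.

\section{Convergence analysis}
\label{sec:conv}
The next statement is \cite[Proposition~13]{FPAP}, without the hypothesis that $\pi$ is continuous.

\begin{proposition}\label{prop:conv}
Assume A\ref{A1} and A\ref{A2}. For {\tt PGdec} as well as for {\tt PGdual}, $\{\bth^n,n\ge0\}$ is a Markov chain on $\Dset$, and $\pi$ is its only invariant distribution. For every $\bth^0\in\Dset$ and every measurable $h:\Dset\to\RR$ with $\pi(|h|)<\infty$,
\begin{equation}\label{eq:lln}
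\frac1N\sum_{n=1}^Nh(\bth^n)\longrightarrow\pi(h)\quad\text{almost surely.}
\end{equation}
\end{proposition}

\begin{proof}
{\it $\bullet$ Invariance.}
Each iteration depends only on the current point and on fresh random draws, and proposals outside $\Dset$ are rejected. So the sequence is a Markov chain on $\Dset$; call $P$ its kernel. On $\Dset\times\Dset$, set
\[
s(\bx,\by):=\frac1{|\Sset|}\sum_{\iota\in\Sset}\min\{\pi(\bx)q_\iota(\bx,\by),\,\pi(\by)q_\iota(\by,\bx)\}.
\]
This function is symmetric and everywhere positive. It is integrable, since $\int_\Dset s(\bx,\by)\,\rmd\by\le\pi(\bx)$. By \eqref{eq:alpha}, $s(\bx,\cdot)/\pi(\bx)$ is the density of the accepted moves from $\bx$. Therefore, for every bounded measurable $u$ and every $\bx\in\Dset$,
\begin{equation}\label{eq:flux}
\pi(\bx)\,(Pu-u)(\bx)=\int_\Dset s(\bx,\by)\big(u(\by)-u(\bx)\big)\,\rmd\by.
\end{equation}
The integrand is antisymmetric in $(\bx,\by)$. Integrating in $\bx$ gives $\pi(Pu)=\pi(u)$, so $\pi$ is invariant.

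{\it $\bullet$ A bounded solution of $Pu=u$ is constant.}
Multiply \eqref{eq:flux} by $u(\bx)$, integrate in $\bx$, and add the same equality with $\bx$ and $\by$ exchanged:
\[
\iint_{\Dset\times\Dset}s(\bx,\by)\big(u(\by)-u(\bx)\big)^2\,\rmd\bx\,\rmd\by=0.
\]
As $s>0$, $u$ is equal to a constant $\kappa$ almost everywhere on $\Dset$. Now \eqref{eq:flux} becomes $0=(\kappa-u(\bx))\int_\Dset s(\bx,\by)\,\rmd\by$, so $u(\bx)=\kappa$ at \emph{every} $\bx\in\Dset$.

{\it $\bullet$ Sums with negative mean are bounded above.}
Let $\PP_\bx$ and $\PP_\pi$ be the laws on $\Dset^{\mathbb N}$ of the chain started from $\bx$ and from $\pi$. The shift $T$ on $\Dset^{\mathbb N}$ preserves $\PP_\pi$, by invariance. Let $\varphi:\Dset\to\RR$ be $\pi$-integrable with $\pi(\varphi)<0$, and set
\begin{gather*}
S_n:=\sum_{k=0}^{n-1}\varphi(\bth^k),\qquad M_n:=\max\{0,S_1,\dots,S_n\},\\
E:=\Big\{\sup_nS_n=+\infty\Big\},
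\end{gather*}
with $S_0=0$. We show that $\PP_\bx(E)=0$ for all $\bx\in\Dset$, by using twice the relation
\[
S_k=\varphi(\bth^0)+S_{k-1}\circ T,\qquad k\ge1 .
\]
First, it gives $\ind_E\circ T=\ind_E$. By the Markov property, $u(\bx):=\PP_\bx(E)$ solves $Pu=u$, so it is a constant $\kappa\ge0$. Second, it gives Garsia's inequality
\begin{equation}\label{eq:garsia}
M_n-M_n\circ T\le\varphi(\bth^0)\,\ind_{\{M_n>0\}}.
\end{equation}
Indeed, if $M_n=0$ the left side is nonpositive; otherwise $M_n=S_k\le\varphi(\bth^0)+M_n\circ T$ for some $1\le k\le n$.

Multiply \eqref{eq:garsia} by $\ind_E$. The left side becomes $\ind_EM_n-(\ind_EM_n)\circ T$, which has mean zero under $\PP_\pi$ because $M_n\le\sum_{k<n}|\varphi(\bth^k)|$ is integrable. The events $E\cap\{M_n>0\}$ increase to $E$, so dominated convergence yields
\begin{equation}\label{eq:punch}
0\le\EE_\pi\big[\varphi(\bth^0)\ind_E\big]=\pi(\varphi u)=\kappa\,\pi(\varphi).
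\end{equation}
Since $\pi(\varphi)<0$, this forces $\kappa=0$.

{\it $\bullet$ Strong law.}
Fix $\bx\in\Dset$ and apply the previous step to $\varphi=\pm(h-\pi(h))-1/m$, for $m=1,2,\dots$ With $\PP_\bx$-probability one, for each of these countably many functions, $\sum_{n=1}^N\varphi(\bth^n)=S_{N+1}-\varphi(\bx)$ is bounded above in $N$. Hence
\[
\limsup_{N\to\infty}\Big|\frac1N\sum_{n=1}^Nh(\bth^n)-\pi(h)\Big|\le\frac1m\quad\text{for all }m,
\]
which is \eqref{eq:lln}.

{\it $\bullet$ Uniqueness.}
Let $\nu$ be an invariant distribution and $B\subseteq\Dset$ a Borel set. By \eqref{eq:lln} and dominated convergence,
\[
\nu(B)=\int_\Dset\EE_\bx\Big[\frac1N\sum_{n=1}^N\ind_B(\bth^n)\Big]\nu(\rmd\bx)\longrightarrow\pi(B).\qedhere
\]
\end{proof}

\begin{remark}
Irreducibility, aperiodicity and Harris recurrence, which are intermediate steps in \cite{FPAP}, can be read off afterwards. Let $\pi(B)>0$. Then $P(\bx,B)\ge\pi(\bx)^{-1}\int_Bs(\bx,\by)\,\rmd\by>0$ for every $\bx\in\Dset$, which gives the first two. By \eqref{eq:lln} with $h=\ind_B$, the set $B$ is almost surely visited infinitely often from every initial point, which gives the third.
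\end{remark}

\begin{remark}
In \cite[Remark~14]{FPAP}, the index $\iota$ is drawn with a state-dependent probability $\rho_\iota(\bx)$. For Borel weights, replace $q_\iota(\bx,\by)$ with $|\Sset|\rho_\iota(\bx)q_\iota(\bx,\by)$ in \eqref{eq:alpha} and in $s$. The proof is unchanged as long as $s>0$ on $\Dset\times\Dset$. This is condition [B1] of the supplement of \cite{FPAP}; its conditions [B2] and [B3] are not needed.
\end{remark}

\section{Comparisons with earlier proofs}
\label{sec:compare}
\noindent {\bf Drift formula.}
The proof in \cite{FPAP} is already elementary, so the gain here is the smaller of the two. That proof expands \eqref{eq:dual} with the block inverse of $\barA$, uses the decomposition of the identity into two projectors, and simplifies $\bOm$ and $\tOm$ in the orthonormal case. It then matches the outcome with an expression of the {\tt PGdec} drift taken from the composition rule \cite[Lemma~4]{FPAP}, itself quoted from the literature. Above, \eqref{eq:key} replaces the projector algebra, and the usual orthogonal change of variable in a minimization replaces the composition rule. The explicit {\tt PGdec} drift comes out as a consequence.

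\noindent {\bf Proofs through recurrence.}
For ergodicity, \cite{FPAP} establishes in turn irreducibility, smallness of compact sets, aperiodicity, recurrence and Harris recurrence. Uniqueness and the strong law are then quoted from \cite{MeynTweedie}. None of these steps or quotations is used in the proof of Proposition~\ref{prop:conv}.

\noindent {\bf Proofs through the ergodic theorem.}
This route, followed in \cite{AsmussenGlynn,Forre}, has three parts: a zero-one law for shift-invariant events, Birkhoff's theorem for the stationary chain, and a transfer to an arbitrary initial point. Of the usual proof of Birkhoff's theorem we keep only \eqref{eq:garsia} and its integration, both carried out in full. The zero-one law disappears, because \eqref{eq:punch} needs only that $\PP_\bx(E)$ is constant, and not that it is $0$ or $1$. No separate transfer is needed, because this constant is the value at every initial point. On the other hand, those works prove more than is needed for \cite[Proposition~13]{FPAP}: \cite{AsmussenGlynn} assumes irreducibility rather than positivity, and \cite{Forre} obtains convergence in total variation.

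\section{Conclusions}
The drift theorem and the ergodicity result of \cite{FPAP} have been proved in full, without appeal to the lemmas of that work or to general limit theorems for Markov chains. The first reduces to the identity \eqref{eq:key} and an isometry. The second reduces to the identity \eqref{eq:flux} and the inequality \eqref{eq:garsia}. Since the drifts enter the convergence proof only as finite Borel maps, it also covers any other such choice of proposal means.

\begin{thebibliography}{99}

\bibitem{FPAP}
G.~Fort, B.~Pascal, P.~Abry, and N.~Pustelnik, ``Covid19 reproduction number: Credibility intervals by blockwise proximal Monte Carlo samplers,'' \emph{IEEE Trans. Signal Process.}, vol.~71, 2023; with supplementary material, arXiv:2203.09142.

\bibitem{AFPP}
P.~Abry, G.~Fort, B.~Pascal, and N.~Pustelnik, ``Proximal-Langevin samplers for nonsmooth composite posteriors: Application to the estimation of Covid19 reproduction number,'' in \emph{Proc. EUSIPCO}, 2023.

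\bibitem{MengersenTweedie}
K.~L. Mengersen and R.~L. Tweedie, ``Rates of convergence of the Hastings and Metropolis algorithms,'' \emph{Ann. Statist.}, vol.~24, no.~1, pp.~101--121, 1996.

\bibitem{MeynTweedie}
S.~Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd~ed. Cambridge University Press, 2009.

\bibitem{RobertsRosenthal}
G.~O. Roberts and J.~S. Rosenthal, ``Harris recurrence of Metropolis-within-Gibbs and trans-dimensional Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~16, no.~4, pp.~2123--2139, 2006.

\bibitem{AsmussenGlynn}
S.~Asmussen and P.~W. Glynn, ``A new proof of convergence of MCMC via the ergodic theorem,'' \emph{Statist. Probab. Lett.}, vol.~81, pp.~1482--1485, 2011.

\bibitem{Forre}
P.~Forr\'e, ``A direct route to Markov chain convergence via asymptotic equivalence with the target,'' arXiv:2608.03353, 2026.

\bibitem{DDEO}
R.~Douc, A.~Durmus, A.~Enfroy, and J.~Olsson, ``Boost your favorite Markov chain Monte Carlo sampler using Kac's theorem: The Kick-Kac teleportation algorithm,'' arXiv:2201.05002, 2022.

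\bibitem{Tierney}
L.~Tierney, ``Markov chains for exploring posterior distributions,'' \emph{Ann. Statist.}, vol.~22, no.~4, pp.~1701--1728, 1994.

\bibitem{Garsia}
A.~M. Garsia, ``A simple proof of E.~Hopf's maximal ergodic theorem,'' \emph{J. Math. Mech.}, vol.~14, pp.~381--382, 1965.

\bibitem{KatokHasselblatt}
A.~Katok and B.~Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem{Curien}
N.~Curien, ``Yet another proof of the strong law of large numbers,'' \emph{Amer. Math. Monthly}, vol.~129, 2022.

\bibitem{Fitzsimmons}
P.~J. Fitzsimmons, ``On a proof of the strong law of large numbers,'' arXiv:2111.05766, 2021.

\bibitem{BauschkeCombettes}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\end{thebibliography}
\end{document}
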